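# Minimax Dynamic Regret for Linear Dynamical Systems with Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well a constrained linear system can be controlled when its strongly convex costs change over time and are revealed only after each input is applied. The system is any controllable one, the constraints are smooth convex inequalities with a strictly feasible steady state, and the benchmark is the best feasible trajectory in hindsight. We take the worst case over small changes of the constraint bounds and show that the minimax regret is governed by a time constant, which is defined by the roots of one determinant. For analytic constraints, horizon $T$ and squared path length $\Theta$, there are two cases. Either the regret has exact order $T^{1/(k+1)}\Theta^{k/(k+1)}$ for a rational $k\ge1$, or its order lies between $\Theta$ and $\Theta\log^2(2T/\Theta)$. Every rational $k\ge1$ occurs, already for a single integrator, while the second case holds for almost all bounds. The upper bounds are attained by online gradient descent combined with interior-point path following.

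## 1. Introduction

In online convex optimization (OCO), each decision is made before its cost function is known (Zinkevich, 2003). Dynamic regret compares these decisions with the best sequence in hindsight. For strongly convex and smooth costs, it is bounded by the path length of the minimizers (Mokhtari et al., 2016). If the minimizers are interior, it is also bounded by the sum of their squared increments, the *squared path length* (Zhang et al., 2017). For costs drifting at a small speed $\delta$, the two bounds allow losses of order $\delta$ and $\delta^2$ per step, respectively.

Nonhoff and Müller (2020) obtained a squared path length bound for a linear dynamical system. They assume that there are no constraints, that each cost is minimized at a steady state, and that the norm of the system matrix is limited in terms of the conditioning of the costs. They ask for a treatment of constraints and of general (economic) costs, and for an analysis that uses the optimal trajectory itself.

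Subsequent work addressed these questions in part. Nonhoff and Müller (2021) allow polytopic constraints, with tracking costs whose setpoints keep away from the state constraints. Economic costs and convex constraints are handled by reference governors in (Nonhoff et al., 2023, 2026), where the benchmark is the sequence of optimal steady states of a tightened problem. These bounds are linear in the path length. Without constraints, Li et al. (2019) compare with the optimal trajectory for general costs, and Goel and Hassibi (2022) optimize path length bounds in linear-quadratic problems. Li et al. (2021) allow affine constraints and compare with linear policies. It remains open in these works whether the squared bound survives active constraints, and what replaces it otherwise.

We answer this question with upper and lower bounds. For almost all values of the constraint bounds, the squared bound survives up to a factor $\log^2T$. This holds for economic costs, against the optimal trajectory of the untightened problem, and without any condition on the norm of the system matrix. In general, the rate is set by the time needed to move between neighboring steady states while staying close to the active constraints. We compute this time without any linear independence or constant rank condition. The lower bounds are local minimax bounds in the spirit of Chatterjee et al. (2016): they concern the worst constraint bounds in an arbitrarily small neighborhood of the given ones.

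Several tools are borrowed. Central paths and their local norms come from interior-point methods (Nesterov and Nemirovskii, 1994), which Fazlyab et al. (2018) applied to time-varying optimization. Rotating the cost by a multiplier is standard in economic model predictive control (Diehl et al., 2011), and so is planning with flat outputs in motion control (Fliess et al., 1995). The new steps are simultaneous transfers of states and multipliers at the speed permitted by the local norm, and a lower bound which shows that small regret forces the offline value to be nearly additive in time.

Section 2 introduces the problem, the time constant and the algorithm. Section 3 states the results, Section 4 computes examples, and Section 5 concludes. The two theorems are proved in the appendices.

*Notation:* Norms are Euclidean, $\|z\|_H^2=z^THz$, and $\Pi_S$ is the projection onto $S$. The Jacobian of $g$ is $\nabla g$, with rows $\nabla g_i$. We write $\Delta z_t=z_t-z_{t-1}$, and polynomials in $\Delta$ act on sequences. Positive constants $C,c$ may change between lines. They depend only on the data $A,B,g,b,\beta,l,\Gamma$ below, and $\asymp$ means equality up to such constants.

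## 2. Setting and Algorithm

### 2.1 Problem setup

Let $z_t=(x_t,u_t)\in\mathbb R^{n+m}$ with $z_t=0$ for $t\le0$, and consider
$$x_t=Ax_{t-1}+Bu_t,\qquad z_t\in Z_b:=\{z:g(z)\le b\}.\tag{1}$$

**Assumption 1.** The pair $(A,B)$ is controllable. The functions $g_1,\dots,g_r$ are convex and twice continuously differentiable, $g(0)=0<b$, and $Z_b$ is bounded.

Thus the system starts at a strictly feasible steady state, which we take as the origin. With
$$E=(I-A\;\;-B),\qquad Q=(A\;\;0),\qquad D(\rho)=E+\rho Q,$$
the dynamics read $D(\Delta)z=0$. The feasible steady states form the set $S=Z_b\cap\ker E$.

At time $t$, the algorithm chooses $u_t$ subject to (1). It then learns $L_t$ and pays $L_t(z_t)$. Its regret is
$$\mathcal R=\sum_{t=1}^T\big(L_t(z_t)-L_t(z_t^*)\big),$$
where $z^*$ minimizes the total cost subject to (1).

**Assumption 2.** Each $L_t:\mathbb R^{n+m}\to\mathbb R$ is $1$-strongly convex and $l$-smooth, and $\|\nabla L_t(0)\|\le\Gamma$.

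The modulus $1$ is a normalization. So that the costs can press against every constraint, we take $\Gamma\ge1+\max_{z\in Z_{2b}}(\|z\|+\sum_i\|\nabla g_i(z)\|)$.

Let $\zeta_t=\arg\min_SL_t$ be the optimal steady state. The squared path length is
$$\Theta_T=\sum_{t=2}^T\Big(\|\zeta_t-\zeta_{t-1}\|^2+\|\nabla L_t(\zeta_t)-\nabla L_{t-1}(\zeta_{t-1})\|^2\Big).$$
For tracking costs the gradients vanish, and $\Theta_T$ is the quantity used by Nonhoff and Müller (2020). For $L_t=\frac12\|z-p_t\|^2$, we have $\Theta_T\asymp\sum_{t\ge2}\|\Delta p_t\|^2$.

Constraint bounds are design parameters and are routinely adjusted. We therefore study the local minimax regret
$$\mathcal R^*_\beta(T,\Theta)=\sup_{\|b'-b\|_\infty\le\beta}\ \inf_{\text{algorithms}}\ \sup_{\Theta_T\le\Theta}\ \mathbb E\,\mathcal R .$$
Here $b'$ replaces $b$ for both the algorithm and the benchmark. It is known and constant in time. Algorithms may be randomized and may use the past cost functions in full.

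### 2.2 The time constant of the constraints

Fix $0<\beta\le\frac14\min_ib_i$. Call $(y,\nu)$ an *active pair* if $Ey=0$, $g_i(y)\le b_i+\beta$ for all $i$, $\nu\in[0,1]^r$, and $\nu_i=0$ whenever $g_i(y)<b_i-\beta$. For $0<h\le1$, set
$$P=\operatorname{diag}(\nu)\nabla g(y),\qquad H=h^2I+P^TP.\tag{2}$$
The time constant of the pair is
$$\tau=\max\Big(\{1\}\cup\big\{1/|\rho|:\ \rho\in\mathbb C,\ \det\big(D(\rho)H^{-1}D(\rho)^T\big)=0\big\}\Big).$$
Let $\tau_\beta(h)$ be its supremum over all active pairs. Informally, $\nu$ lists the prices of leaving the constraints, and $\tau_\beta(h)$ is the time needed to change the steady state at a cost of order $h^2$ per step.

By controllability, $D(\rho)$ has full row rank for all complex $\rho$. Its Smith form therefore gives polynomial matrices $R,K,F$ with
$$U=(R\;\;K),\qquad U^{-1}=\begin{pmatrix}D\\F\end{pmatrix}.$$
The trajectories of the system are the sequences $z=K(\Delta)\xi$, and $\xi=F(\Delta)z\in\mathbb R^m$ is a flat output. Put
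$$G(\rho)=PK(\rho),\qquad\chi(\rho)=\det\big(h^2I+G(\rho)^TG(\rho)\big).$$

**Lemma 3.** On $[0,1]$ we have $\chi\asymp\det(K^THK)\asymp\det H\cdot\det(DH^{-1}D^T)$. For a pair with time constant $\tau$, and $1\le\Lambda\le\tau$,
$$\max_{[0,1/\tau]}\chi\le C\chi(0),\qquad\max_{[0,\Lambda/\tau]}\chi\ge c\Lambda\chi(0).\tag{3}$$
Moreover, $\tau_\beta(h)\le C/h$.

*Proof.* Since $FK=I$, the matrix $K^TK$ is bounded above and below on $[0,1]$. This gives the first comparison. The matrix $K^THK$ is a diagonal block of $U^THU$, and $DH^{-1}D^T$ is the complementary block of its inverse. Jacobi's identity gives
$$\det(K^THK)=(\det U)^2\det H\cdot\det(DH^{-1}D^T),$$
and $\det U$ is a nonzero constant.

Normalize this polynomial to $f=\sum_i f_i\rho^i$ with $f_0=1$. Factoring $f$ gives the first bound in (3). If $\tau>1$, then $f$ has a root of modulus $1/\tau$, so $\sum_{i\ge1}|f_i|(\Lambda/\tau)^i\ge\Lambda$. Equivalence of norms on polynomials of bounded degree gives the second bound.

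Finally, $\|G(\rho)-G(0)\|\le C\rho$ implies $\chi\asymp\chi(0)$ on $[0,h]$. If $h\tau\ge1$, apply (3) with $\Lambda=h\tau$. ∎

### 2.3 Online gradient descent with path following

Let $b'$ be the bounds in force, and let $S$ refer to them. The *center* for a reference $p$ and a level $h\in(0,1]$ is
$$y(p,h)=\arg\min_{Ey=0}\ \tfrac12\|y-p\|^2-h^2\sum_i\log\big(b'_i-g_i(y)\big).$$
At a center we write $s_i=b_i'-g_i(y)$ and $\nu_i=h^2/s_i$, and define $P,H$ by (2).

The algorithm moves between centers as follows. Fix a smooth function $\psi$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. For a tall polynomial matrix $X$, let $Y$ be a square submatrix of its rows that maximizes $|\det Y(0)|$. Given a vector $\bar\xi$ and a length $N$, set
$$\xi_t=\frac{\operatorname{adj}Y(\Delta)\,Y(0)\,\bar\xi}{\det Y(0)}\ \psi(t/N).\tag{4}$$
There is a constant $N_0$ such that, for $N\ge N_0$, this sequence is $0$ for $t\le N/4$ and $\bar\xi$ for $t\ge3N/4$. We also require $N_0\ge4(1+\deg K)$.

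The *transfer* from $y$ to a steady state $y'$ is the trajectory $y+K(\Delta)\xi_t$, $1\le t\le N$, with $X=H^{1/2}K$ and $K(0)\bar\xi=y'-y$. At level $h$ we use the length $N(h)=\lceil N_0\tau_\beta(h)\rceil$.

> **Algorithm 1** (OGD with path following)
>
> Given $\varepsilon>0$, levels $h_j=(1+\varepsilon)^{-j}$ for $0\le j\le\bar\jmath$, and a phase length $W$. Set $\hat p=p_1=h_{\bar\jmath}^2\sum_i\nabla g_i(0)^T/b'_i$, so that $y(\hat p,h_{\bar\jmath})=0$.
>
> *Gradient step.* After each $L_t$ is revealed, compute
> $$y_t=\Pi_S(p_t),\qquad p_{t+1}=y_t-\tfrac1l\nabla L_t(y_t).\tag{5}$$
>
> *Planning.* At $t=1,W+1,2W+1,\dots$, let $j\le\bar\jmath$ be the largest index with $h_j\ge\min\{1,\|p_t-\hat p\|\}$. Form a list of centers in three stages:
> 1. Raise the level from $h_{\bar\jmath}$ to $h_j$, one index at a time.
> 2. Move the reference from $\hat p$ to $p_t$ in $\lceil\|p_t-\hat p\|/(\varepsilon h_j)\rceil$ equal steps.
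> 3. Lower the level back to $h_{\bar\jmath}$, one index at a time, and set $\hat p=p_t$.
>
> *Output.* Apply the inputs of the transfers between consecutive centers in the list. Then rest until the phase ends.

The references are bounded, so all transfers fit into a phase of length $W=\lceil C/\varepsilon\rceil\sum_{j\le\bar\jmath}N(h_j)$. We use this value. Roughly, the system retreats from the boundary as far as the change of the cost requires, moves, and returns.

## 3. Theoretical Analysis

**Theorem 4.** Let Assumptions 1 and 2 hold. There is a constant $\varepsilon>0$ such that, for all $b'$ with $\|b'-b\|_\infty\le\beta/2$ and all $\bar\jmath$ and $T$, Algorithm 1 satisfies the constraints and
$$\mathcal R\le C\,Th_{\bar\jmath}^2+C\Big(\sum_{j=0}^{\bar\jmath}\tau_\beta(h_j)\Big)^2(1+\Theta_T).$$

The main result is that no algorithm achieves an essentially better trade-off between these two terms.

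**Theorem 5.** Let Assumptions 1 and 2 hold, let $1\le\Theta\le T$, and define
$$\Psi=\sup_{0<h\le1}\min\big\{Th^2,\ \Theta\,\tau_\beta(h)^2\big\}.$$
Then
$$\mathcal R^*_{\beta/2}(T,\Theta)\le C\,\Psi\log^2(2T/\Theta),\qquad\mathcal R^*_{2\beta}(T,\Theta)\ge c\,\Psi-C.$$
The lower bound uses only costs of the form $\frac12\|z-p_t\|^2$.

Since $\tau_\beta(h)\le C/h$, Theorem 4 always allows regret $O(\sqrt{T\Theta})$. Since $\Psi\ge\Theta$, the minimax regret is sublinear exactly when $\Theta$ is. For analytic constraints, which include polytopes, ellipsoids and their intersections, the possible rates can be listed.

**Corollary 6.** Suppose in addition that $g$ is real analytic. There is $k\in(\mathbb Q\cap[1,\infty))\cup\{\infty\}$, depending only on $A,B,g,b$, such that for all sufficiently small $\beta>0$ and all $1\le\Theta\le T$,
$$1+\mathcal R^*_\beta(T,\Theta)\asymp T^{\frac1{k+1}}\,\Theta^{\frac k{k+1}}\qquad\text{if }k<\infty,$$
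$$c\,\Theta\le1+\mathcal R^*_\beta(T,\Theta)\le C\,\Theta\log^2(2T/\Theta)\qquad\text{if }k=\infty.$$

*Proof.* The positive function $(\beta,h)\mapsto\tau_\beta(h)$ is definable in the real field with restricted analytic functions. For such a function there is a finite set of rationals such that, for each $\beta$, it is asymptotic as $h\to0$ to a positive multiple of $h^{-\alpha(\beta)}$, with $\alpha(\beta)$ in this set (Miller, 1994; van den Dries and Miller, 1996).

The exponent is nondecreasing in $\beta$, so it is constant for small $\beta$. Call this value $1/k$; it lies in $[0,1]$ by Lemma 3. Theorem 5, applied with $\beta/2$ and $2\beta$, gives the lower bounds and the case $k=\infty$. For finite $k$, the sum in Theorem 4 is geometric and of order $h_{\bar\jmath}^{-1/k}$. Choose $h_{\bar\jmath}\asymp(\Theta/T)^{k/(2k+2)}$. ∎

The next corollary identifies the typical case.

**Corollary 7.** Let Assumptions 1 and 2 hold. Suppose that, at each $y\in S$, the gradients of the active constraints are linearly independent on $\ker E$. Then $\tau_\beta$ is bounded for small $\beta$, and Algorithm 1 with $h_{\bar\jmath}\asymp T^{-1/2}$ achieves
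$$\mathcal R\le C(1+\Theta_T)\log^2(2T)$$
without knowing $\Theta_T$. If $g$ is infinitely differentiable, the hypothesis holds for almost every $b>0$.

*Proof.* For an active pair, let $J(\rho)$ consist of the rows $\nabla g_i(y)K(\rho)$ with $g_i(y)\ge b_i-\beta$. By compactness, for small $\beta$ the matrix $J(0)$ has a uniformly bounded right inverse $J^+$. Define
$$X(\rho)=I-J^+\big(J(\rho)J^+\big)^{-1}\big(J(\rho)-J(0)\big)=I+O(\rho).$$
Then $G(\rho)X(\rho)=G(0)$. Hence $\chi\asymp\chi(0)$ on an interval $[0,c]$, uniformly in $h$ and the pair, and (3) bounds $\tau$. Theorem 4 gives the regret bound. The last claim follows from Sard's theorem, applied to each subfamily of the functions $g_i$ restricted to $\ker E$. ∎

**Remark 8.** The upper bounds hold in particular for $b'=b$. The lower bound uses some $b'$ near $b$, which may depend on $T$ and $\Theta$. A better rate at an isolated degenerate value of $b$ is therefore not excluded, but it cannot hold uniformly in any neighborhood of that value.

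## 4. Examples

We compute $k$ in closed form for two families. By (3), $1/\tau_\beta(h)$ is of the order of the smallest $\rho$ at which $\chi(\rho)/\chi(0)$ can exceed a large constant.

*Opposing actuators.* Consider a chain of $k$ integrators, $\Delta^kx_t=u_{1,t}-u_{2,t}$, with all states and inputs in $[-1,1]$. For $k=1$ this is a storage device with separate charging and discharging. For $k=2$ it is a mass with two thrusters.

In the flat output $(x,u_2)$, the constraints that can be nearly active have rows $\pm(\rho^k,1)$, $\pm(0,1)$ and $\pm(1,0)$. With weights $\nu_1,\nu_2,\nu_3$,
$$\chi(\rho)=h^4+h^2\|\nu\|^2+\nu_3^2(\nu_1^2+\nu_2^2)+\nu_1^2(h^2+\nu_2^2)\rho^{2k}.$$
The largest ratio $\chi(\rho)/\chi(0)$ has order $1+\rho^{2k}/h^2$, attained at $\nu=(1,1,0)$. Thus $\tau_\beta(h)\asymp h^{-1/k}$. The storage device has regret of order $\sqrt{T\Theta}$, and the mass has regret of order $T^{1/3}\Theta^{2/3}$.

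*Every rational exponent.* Let $x_t=x_{t-1}+u_{1,t}$, with a second input $u_2$ that does not affect the state. Fix integers $0\le i<j$ and impose
$$g_\pm(z)=M\big(\|z\|^2+\|z\|^{2j+2}\big)\pm\big(x^{j+1}+x^iu_1\big)\le1,$$
with $M$ large enough that both functions are strongly convex. A single nearly active constraint gives a bounded time constant, as in Corollary 7. Both constraints are nearly active only when $x$ is near $0$, and $|u_2|$ is then bounded below. There, in the flat output $(x,u_2)$,
$$\|G(\rho)\|\asymp\max\nu_\pm,\qquad|\det G(\rho)|\asymp\nu_+\nu_-\big|(j+1)x^j+x^i\rho\big|.$$
Consequently,
$$\frac{\chi(\rho)}{\chi(0)}\le C+C\Big(\frac{|x|^i\rho}{h+|x|^j}\Big)^2\le C+C\rho^2h^{2i/j-2}.$$
This order is attained at $\nu=(1,1)$ and $x=h^{1/j}$. Hence $k=j/(j-i)$, which ranges over all rationals that are at least $1$.

## 5. Conclusion

The local minimax regret of a constrained linear system is governed by one function of the plant and its constraints. The squared path length bound persists for almost all constraint bounds, up to a logarithmic factor. Near degenerate bounds, analytic constraints produce exactly the rational family of rates in Corollary 6.

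We have not determined when the logarithmic factor is necessary, nor the rate at each individual degenerate value of $b$. The constants are not optimized, the general tuning uses $T$ and $\Theta$, and disturbances are not considered.

## References

Chatterjee, S., Duchi, J., Lafferty, J., and Zhu, Y. (2016). Local minimax complexity of stochastic convex optimization. In *Advances in Neural Information Processing Systems 29*.

Diehl, M., Amrit, R., and Rawlings, J.B. (2011). A Lyapunov function for economic optimizing model predictive control. *IEEE Transactions on Automatic Control*, 56(3).

Fazlyab, M., Paternain, S., Preciado, V.M., and Ribeiro, A. (2018). Prediction-correction interior-point method for time-varying convex optimization. *IEEE Transactions on Automatic Control*, 63(7).

Fliess, M., Lévine, J., Martin, P., and Rouchon, P. (1995). Flatness and defect of non-linear systems: introductory theory and examples. *International Journal of Control*, 61(6).

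Goel, G. and Hassibi, B. (2022). Online estimation and control with optimal pathlength regret. arXiv:2110.12544.

Li, Y., Chen, X., and Li, N. (2019). Online optimal control with linear dynamics and predictions: algorithms and regret analysis. arXiv:1906.11378.

Li, Y., Das, S., and Li, N. (2021). Online optimal control with affine constraints. arXiv:2010.04891.

Miller, C. (1994). Expansions of the real field with power functions. *Annals of Pure and Applied Logic*, 68(1).

Mokhtari, A., Shahrampour, S., Jadbabaie, A., and Ribeiro, A. (2016). Online optimization in dynamic environments: improved regret rates for strongly convex problems. arXiv:1603.04954.

Nesterov, Y. and Nemirovskii, A. (1994). *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM.

Nonhoff, M., Al Torshan, M.T., and Müller, M.A. (2026). Robust control of constrained linear systems using online convex optimization and a reference governor. arXiv:2601.23160.

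Nonhoff, M., Köhler, J., and Müller, M.A. (2023). Online convex optimization for constrained control of linear systems using a reference governor. In *22nd IFAC World Congress*.

Nonhoff, M. and Müller, M.A. (2020). Online gradient descent for linear dynamical systems. arXiv:1912.09311.

Nonhoff, M. and Müller, M.A. (2021). An online convex optimization algorithm for controlling linear systems with state and input constraints. arXiv:2005.11308.

van den Dries, L. and Miller, C. (1996). Geometric categories and o-minimal structures. *Duke Mathematical Journal*, 84(2).

Zhang, L., Yang, T., Yi, J., Jin, R., and Zhou, Z.H. (2017). Improved dynamic regret for non-degenerate functions. In *Advances in Neural Information Processing Systems 30*.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. In *20th International Conference on Machine Learning*.

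## Appendix A. Proof of Theorem 4

We need three auxiliary results. First, let $y,z\in Z_{b'}$, $\nu\ge0$ and $s=b'-g(y)$. Convexity gives $\nu_i\nabla g_i(y)(z-y)\le\nu_is_i$ for each $i$, and therefore
$$-\nu^T\nabla g(y)(z-y)\ge\|P(z-y)\|-2\nu^Ts.\tag{A.1}$$

Second, we bound the sequence (4).

**Lemma 9.** Let $N\ge N_0$, let $X(0)$ have full column rank, and suppose $\det(X^TX)\le C_0\det(X(0)^TX(0))$ on $[0,1/N]$. Then
$$\|X(\Delta)\xi_t\|\le C\sqrt{C_0}\,\|X(0)\bar\xi\|\quad\text{for all }t,$$
where $C$ depends only on $\psi$ and the size and degree of $X$.

*Proof.* By the Cauchy–Binet formula, every maximal minor of $X$ is bounded on $[0,1/N]$ by $C\sqrt{C_0}|\det Y(0)|$. Its coefficient of $\rho^i$ is therefore bounded by $C\sqrt{C_0}N^i|\det Y(0)|$. By Cramer's rule, each entry of $X\operatorname{adj}Y$ is zero or, up to sign, a maximal minor. The claim follows from $|\Delta^i\psi(t/N)|\le CN^{-i}$ and $\|Y(0)\bar\xi\|\le\|X(0)\bar\xi\|$. ∎

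Third, we study the centers. The center $y=y(p,h)$ satisfies
$$y-p+\nabla g(y)^T\nu=E^T\lambda\tag{A.2}$$
for a unique multiplier $\lambda$. Until $\varepsilon$ is fixed, constants do not depend on it.

**Lemma 10.** For bounded references, $\nu$ and $\lambda$ are bounded, and $\|y-\Pi_Sp\|\le\sqrt r\,h$. If $\|p'-p\|\le\varepsilon h$ and $|h'-h|\le\varepsilon h$ with $\varepsilon$ small, the corresponding centers satisfy
$$\|y'-y\|_H\le C\varepsilon h^2,\qquad\|E^T(\lambda'-\lambda)\|_{H^{-1}}\le C\varepsilon.$$

*Proof.* Multiply (A.2) by $y^T$ and use $\nabla g(y)y\ge g(y)=b'-s$. This gives $\nu^Tb'\le(p-y)^Ty+rh^2$. Hence $\nu$ is bounded, and so is $\lambda$, since $E^T$ is injective. Multiplying instead by $(y-\Pi_Sp)^T$ gives
$$\|y-\Pi_Sp\|^2\le(y-p)^T(y-\Pi_Sp)\le\nu^Ts=rh^2.$$

Next, subtract the two instances of (A.2) and multiply by $(y'-y)^T$. By convexity,
$$\|y'-y\|^2-(p'-p)^T(y'-y)\le(\nu'-\nu)^T(s'-s).$$
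With $q_i=s_i'/s_i$, the $i$th term on the right equals $(h'-h)^2-(h\sqrt{q_i}-h'/\sqrt{q_i})^2$. Thus
$$\tfrac12\|y'-y\|^2+\sum_i\big(h\sqrt{q_i}-h'/\sqrt{q_i}\big)^2\le(r+\tfrac12)\varepsilon^2h^2.$$
It follows that $\|y'-y\|\le C\varepsilon h$, and that $s_i'/s_i$ and $\nu_i'/\nu_i$ are $1+O(\varepsilon)$. The two claimed bounds now follow from
$$\nu_i\nabla g_i(y)(y'-y)=\nu_i(s_i-s_i')+O(\varepsilon^2h^2)=O(\varepsilon h^2)$$
and
$$E^T(\lambda'-\lambda)=O(\varepsilon h)+\nabla g(y)^T(\nu'-\nu)=h\,O(\varepsilon)+P^TO(\varepsilon).\qquad∎$$

*Proof of Theorem 4.* We first check feasibility, then construct multipliers for the comparison with $z^*$, and finally sum over time.

*Feasibility.* Consider a transfer from $y=y(p,h)$ to the next center $y'$. Resting periods are included, with $y'=y$. If $g_i(y)<b_i-\beta$, then $\nu_i\le2h^2/\beta$. Setting these weights to zero and dividing the others by a constant produces an active pair, and changes the quadratic form $H$ by at most a constant factor.

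By Lemma 3, Lemma 9 therefore applies to both $H^{1/2}K$ and $H^{-1/2}D^T$. With Lemma 10, the first of these gives
$$\|z_t-y\|_H\le C\varepsilon h^2.\tag{A.3}$$
For small $\varepsilon$, this implies $\nu_i(g_i(z_t)-g_i(y))\le C\varepsilon h^2\le\nu_is_i$. Hence $z_t\in Z_{b'}$.

*Multipliers.* Apply (4) to $X=H^{-1/2}D^T$ and $\bar\xi=\lambda-\lambda'$. Counting time from the start of the transfer, set $\lambda_t=\lambda'+\xi_{N+1-t}$. This sequence starts at $\lambda$ and ends at $\lambda'$, so the sequences of consecutive transfers fit together. Define
$$w_t=E^T\lambda_t+Q^T(\lambda_t-\lambda_{t+1}).$$
Lemmas 9 and 10 give
$$\|w_t-E^T\lambda\|_{H^{-1}}\le C\varepsilon.\tag{A.4}$$
In particular, $w_t$ is bounded. Since $R^TD^T=I$, the sequence $\lambda_t$ is a fixed finite filter of $w_t$, so it is bounded too. For every feasible trajectory $z$, summing $\lambda_t^TD(\Delta)z_t=0$ by parts yields
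$$\Big|\sum_{t=1}^Tw_t^Tz_t\Big|=|\lambda_{T+1}^TQz_T|\le C.\tag{A.5}$$

Put $e_t=\frac1l\nabla L_t(y)-(y-p)$. By (A.2),
$$\tfrac1l\big(L_t(z)-L_t(y)\big)-w_t^T(z-y)=-\nu^T\nabla g(y)(z-y)+(E^T\lambda-w_t+e_t)^T(z-y)+\omega,$$
where the remainder satisfies $\frac1{2l}\|z-y\|^2\le\omega\le\frac12\|z-y\|^2$.

Fix $\varepsilon$ so small that the bound in (A.4) is also at most $1$. By (A.1), for every $z\in Z_{b'}$ the right-hand side is at least
$$-2rh^2-(h+\|e_t\|)\|z-y\|+\tfrac1{2l}\|z-y\|^2\ge-C(h^2+\|e_t\|^2).$$
At $z=z_t$, it is at most $C(h^2+\|e_t\|^2)$ by (A.3). Subtract the bounds for $z_t$ and $z_t^*$, and use (A.5). Writing $h(t)$ for the level at time $t$, we get
$$\mathcal R\le C+C\sum_{t=1}^T\big(h(t)^2+\|e_t\|^2\big).\tag{A.6}$$

*Summation.* Projected gradient descent satisfies $\|y_{t+1}-\zeta_t\|\le(1-\frac1l)\|y_t-\zeta_t\|$. Hence $\sum_t\|y_t-\zeta_t\|^2\le C(1+\Theta_T)$. Since $p_{t+1}=\zeta_t-\frac1l\nabla L_t(\zeta_t)+O(\|y_t-\zeta_t\|)$, we also have
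$$\sum_{t=1}^T\|p_{t+1}-p_t\|^2\le C(1+\Theta_T).$$
By (5) and Lemma 10, $\|e_t\|\le C(h(t)+\|p-p_t\|+\|p-p_{t+1}\|)$. The planning rule then shows that both $h(t)$ and $\|e_t\|$ are at most
$$Ch_{\bar\jmath}+C\sum_{i=\max\{1,t-2W\}}^t\|p_{i+1}-p_i\|.$$
The Cauchy–Schwarz inequality turns (A.6) into $\mathcal R\le CTh_{\bar\jmath}^2+CW^2(1+\Theta_T)$. ∎

## Appendix B. Proof of Theorem 5

We again begin with three auxiliary results. The first makes a simple observation quantitative: a causal gradient field has a Jacobian that is both triangular and symmetric, so its potential is additive.

**Lemma 11.** Let $V$ be continuously differentiable on $([-1,1]^J)^M$, viewed as $M$ consecutive periods of $J$ coordinates. Let $f$ be a measurable vector field, each component of which depends only on its own and earlier coordinates. Suppose $\|\nabla V\|\le C_0\sqrt M$ and $\|f-\nabla V\|\le\eta\sqrt M$ everywhere. If two laws $\mu_0,\mu_1$ on $[-1,1]^J$ have the same one-dimensional marginals, then for all $q\in(0,1)$,
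$$\big|\mathbb E_{\mu_1^{\otimes M}}V-\mathbb E_{\mu_0^{\otimes M}}V\big|\le M\big(4C_0\sqrt{Jq}+2J^{3/2}\eta/q\big).$$

*Proof.* For $\theta\in[-1,1]^J$, put $\theta^{i,u}=(0,\dots,0,u\theta_i,\theta_{i+1},\dots,\theta_J)$. Let $\mu_*$ be the law of $\theta^{i,u}$ when $i$ is uniform, $u$ is uniform on $[0,1]$, and $\theta\sim\frac12(\mu_0+\mu_1)$.

Fix all periods but one. As a function of the remaining period,
$$V(\theta)-V(0)=\sum_i\theta_i\int_0^1\partial_iV(\theta^{i,u})\,du.$$
If $\partial_iV$ is replaced by $f_i$, the $i$th term depends on $\theta_i$ alone and has the same mean under both laws. Hence
$$\Big|\int V\,d(\mu_1-\mu_0)\Big|\le2J\,\mathbb E_{\mu_*}\sum_{i=1}^J|f_i-\partial_iV|.$$

Now give every period, independently, the law $(1-q)((1-\alpha)\mu_0+\alpha\mu_1)+q\mu_*$. This law dominates $q\mu_*$. Summing the last inequality over the periods therefore gives
$$\Big|\frac{d}{d\alpha}\mathbb EV\Big|\le\frac{2J}q\,\mathbb E\|f-\nabla V\|_1\le\frac{2J^{3/2}\eta M}q.$$
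At $\alpha=0$ and $\alpha=1$, removing the component $\mu_*$ changes each period with probability at most $q$. By the gradient bound, this changes $\mathbb EV$ by at most $2C_0M\sqrt{Jq}$ at each end. ∎

The second result finds a direction in which steady displacements are cheap and oscillations are expensive. For a polynomial $v=\sum_iv_i\rho^i$, write $|v|_{\rho_*}=\max_i\rho_*^i\|v_i\|$.

**Lemma 12.** For each $\Lambda\ge2$ there is $C_\Lambda$ with the following property. If $\tau_\beta(h)\ge C_\Lambda$, there are an active pair, a unit vector $e$, a bounded integer $d\ge0$, and a radius $\rho_*\in[1/\tau_\beta(h),C_\Lambda/\tau_\beta(h)]$ such that $\|G(0)e\|\le h$ and
$$(\rho/\rho_*)^de^T=\tfrac1h\,v_1(\rho)^TG(\rho)+v_2(\rho)^T,\qquad|v_1|_{\rho_*},\,|v_2|_{\rho_*}\le C/\Lambda.\tag{B.1}$$
Here $v_1,v_2$ are polynomial vectors. The constant $C$ and the bounds on $d$ and on the degrees do not depend on $\Lambda$.

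*Proof.* Take a pair with time constant at least $\tau_\beta(h)/2$. Let $\pi_j(\rho)$ be the largest $|\cdot|_\rho$-norm of a $j\times j$ minor of $G/h$, with $\pi_0=1$. Let $\bar d$ bound the degrees of all minors. Let $\sigma_1\ge\dots\ge\sigma_m$ be the singular values of $G(0)/h$, padded with zeros if necessary, and put $\bar\sigma_i=\max\{1,\sigma_i\}$.

The quantity $\chi/h^{2m}$ is the sum of the squares of all minors of $G/h$, including the empty one. Also, $\chi(0)/h^{2m}\ge\prod_i\bar\sigma_i^2$. Given $\Lambda_1>1$, (3) therefore provides a radius $\rho_1=C(\Lambda_1)/\tau_\beta(h)$, with $C(\Lambda_1)\ge1$, and an index $j\ge1$ such that
$$\pi_j(\rho_1)\ge\Lambda_1^j\bar\sigma_1\cdots\bar\sigma_j.$$
For the least such $j$, we have $\pi_j(\rho_1)\ge\Lambda_1\bar\sigma_j\pi_{j-1}(\rho_1)$. Divide $\nu$ by $\bar\sigma_j$. The pair remains active, and now
$$\sigma_j\le1,\qquad\pi_j(\rho_1)\ge\Lambda_1\pi_{j-1}(\rho_1),\qquad\pi_j(\rho_1)>0.$$

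The least degree at which $\pi_j(\rho)$ is attained is nondecreasing in $\rho$. It therefore takes the same value $d$ at two consecutive radii among $\rho_1\Lambda^{2i}$, $0\le i\le\bar d+1$. Let $\rho_*$ be their geometric mean. At this radius, every term of degree other than $d$ in every $j\times j$ minor has size at most $\pi_j(\rho_*)/\Lambda$. The choice $\Lambda_1=\Lambda^{1+\bar d(2\bar d+2)}$ also ensures $\pi_j(\rho_*)\ge\Lambda\pi_{j-1}(\rho_*)$.

Let $Y$ be a $j\times j$ submatrix of $G/h$ whose determinant attains $\pi_j(\rho_*)$, and let $G_Y$ consist of the corresponding $j$ full rows of $G$. By Cramer's rule,
$$\frac{\operatorname{adj}Y(\rho)}{\pi_j(\rho_*)}\cdot\frac{G_Y(\rho)}h=(\rho/\rho_*)^dY_0+O(1/\Lambda)$$
in the norm $|\cdot|_{\rho_*}$, where the constant matrix $Y_0$ contains $\pm I_j$ as a submatrix. The first factor on the left has norm at most $C/\Lambda$.

The row space of $Y_0$ has dimension $j$. It therefore meets the span of the last $m-j+1$ right singular vectors of $G(0)$ in a unit vector $e=Y_0^Tw$. Then $\|w\|\le1$ and $\|G(0)e\|\le h$. Multiplying the last display by $w^T$ gives (B.1). ∎

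The third result is a fading construction. Let $z$ be a trajectory with values in $Z_{b'}$, and let $\omega_t\in(0,1]$ satisfy $|\Delta\log\omega_t|\le\epsilon$. Then
$$\tilde z=K(\Delta)\big((1-\omega)F(\Delta)z\big)\quad\text{satisfies}\quad\tilde z_t=(1-\omega_t)z_t+O(\epsilon\omega_t).$$
Since $Z_{b'}$ is convex and contains a fixed ball around $0$, the trajectory $\tilde z$ stays in $Z_{b'}$ for a small constant $\epsilon$. With $\omega_t=\min\{1,e^{-\epsilon t}\}$, it starts at the origin. With $\omega_t=\min\{1,e^{\epsilon(t-T')}\}$, it comes to rest at the origin within a bounded time after $T'$. Either modification changes the cost on the time interval concerned by at most $C$.

*Proof of Theorem 5.* For the upper bound, let $\bar\jmath$ be the least index with $Th_{\bar\jmath+1}^2\le\Psi$. Since $\Psi\ge\Theta$, we have $\bar\jmath\le C\log(2T/\Theta)$. For $1\le j\le\bar\jmath$, the inequality $Th_j^2>\Psi$ forces $\Theta\tau_\beta(h_j)^2\le\Psi$. Also, $\tau_\beta(1)\le C$. Theorem 4 gives the claim.

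For the lower bound, it suffices to consider deterministic algorithms. Indeed, the mean trajectory of a randomized algorithm is causal and feasible, and costs no more. We proceed in five steps.

*Step 1: bounded time constants.* Let $L_t=\frac12\|z\|^2-\delta\,\varsigma_t^Tz$, where the $\varsigma_t$ are independent uniform sign vectors and $\delta^2=c\Theta/T$. The algorithm has nonnegative expected cost.

Fix a nonzero finitely supported trajectory. The offline controller concatenates disjoint translates of it, each multiplied by $\pm c\delta$ with the favorable sign. For small $c$ this is feasible, and each translate gains order $\delta^2$ in expectation. Hence $\mathcal R^*_{2\beta}\ge c\Theta-C$.

It remains to prove
$$\mathcal R^*_{2\beta}\ge c\min\{Th^2,\Theta\tau_\beta(h)^2\}-C\tag{B.2}$$
when $\tau_\beta(h)$ exceeds a large constant. By Lemma 3, $h$ is then small.

*Step 2: the constraint bounds.* We will fix large constants $a$, $\Lambda$ and $J$, in this order, and then the threshold for $\tau_\beta(h)$. Until Step 5, $C$ and $c$ do not depend on them.

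Take $(y,\nu)$, $e$, $d$ and $\rho_*$ from Lemma 12. Since $\|hK(0)e\|_H\le Ch^2$, Lemmas 3 and 9 give trajectories from $y$ to $y\pm hK(0)e$, and back, that take $N(h)$ steps and satisfy $\|z_t-y\|_H\le C_1h^2$. Set
$$b_i'=g_i(y)+\frac{C_2h^2}{\max\{\nu_i,h\}}\quad\text{if }g_i(y)\ge b_i-\beta,\qquad b_i'=b_i\quad\text{otherwise}.$$
For a large constant $C_2$ and small $h$, Taylor's formula shows that $Z_{b'}$ contains every $z$ with $\|z-y\|_H\le C_1h^2$. Moreover, $\|b'-b\|_\infty\le2\beta$ and $\nu^T(b'-g(y))\le Ch^2$.

By (A.1), the cost $L^0(z)=\frac12\|z-y\|^2-\nu^T\nabla g(y)(z-y)$ satisfies
$$L^0(z)\ge\tfrac12\|z-y\|^2+\|P(z-y)\|-Ch^2\quad\text{on }Z_{b'}.\tag{B.3}$$

*Step 3: the costs.* Put $\ell=\lceil1/\rho_*\rceil$. Divide a horizon $T'=MJ\ell$ into $M$ periods, each consisting of $J$ slots of length $\ell$, where $J$ is a multiple of $2^d$. Fix a smooth nonzero function $\varphi\ge0$ supported in $[\frac13,\frac23]$.

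For a trajectory $z$, write $\xi=F(\Delta)(z-y)$. For the slot following time $i\ell$, define
$$o_i(z)=ah\sum_t\varphi(t/\ell-i)\,e^T\xi_t.$$
Given amplitudes $\theta\in[-1,1]^{MJ}$, consider the total cost
$$\sum_{t=1}^{T'}L^0(z_t)-\sum_i\theta_io_i(z).$$
Let $V(\theta)$ be the negative of its minimum over feasible trajectories.

Expanding $F(\Delta)$ shows that, up to additive constants, this total arises from stage costs $\frac12\|z-p_t\|^2$ with $\|p_t\|\le\Gamma$ and $\|\Delta p_t\|\le Cah/\ell$. Since $\ell$ is large, $\theta_i$ affects only the costs in its own slot.

*Step 4: two laws with different values.* Let $\mu_1$ be uniform on $\pm(1,\dots,1)$. In a period with sign $\pm$, the offline controller can move to $y\pm hK(0)e$, stay there, and return to $y$. It pays $L^0\le Ch^2$ per step and collects at least $cah^2\ell$ in each slot spent at rest. The other slots cover at most $2N(h)+2\ell$ steps, each losing at most $Cah^2$.

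The ratio $N(h)/\ell$ is bounded in terms of $\Lambda$. For $J$ large, and after fading in from the origin,
$$\mathbb E_{\mu_1^{\otimes M}}V\ge(ca-C)h^2T'-C.\tag{B.4}$$

Let $\mu_0$ be uniform on the two signs of the following pattern: the coefficients of $\prod_{i<d}(1-x^{2^i})$, which form the Thue–Morse sequence of length $2^d$, repeated to fill the period. The laws $\mu_0$ and $\mu_1$ have the same marginals.

A difference over $2^i\ell$ time steps equals $\Delta$ applied to a moving sum of that length. The signed sum of the bumps $\varphi$ in a group of $2^d$ slots therefore equals $(\ell\Delta)^d\tilde\varphi$. Here $\tilde\varphi$ is supported in the group, away from its ends, and $|\Delta^i\tilde\varphi|\le C\ell^{-i}$ for bounded $i$.

Sum by parts to move $\Delta^d$ onto $e^T\xi$, and insert (B.1). Then sum by parts again to move $v_1(\Delta)$ and $v_2(\Delta)$ onto $\tilde\varphi$. Since $G(\Delta)\xi=P(z-y)$, every amplitude vector in the support of $\mu_0^{\otimes M}$ satisfies
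$$\Big|\sum_i\theta_io_i(z)\Big|\le\frac{Ca}\Lambda\sum_{t=1}^{T'}\big(\|P(z_t-y)\|+h\|z_t-y\|\big).$$
For $\Lambda\ge Ca$, (B.3) gives
$$\mathbb E_{\mu_0^{\otimes M}}V\le Ch^2T'.\tag{B.5}$$
Fix $a$ large, and then $\Lambda$ and $J$. By (B.4) and (B.5), the two means differ by at least $h^2T'$ whenever $h^2T'$ exceeds a constant.

*Step 5: from the gap to regret.* Assume that $h^2T'$ exceeds this constant. Suppose an algorithm produces trajectories $z(\theta)$ with regret at most $\bar{\mathcal R}$ on the horizon $T'$, for all $\theta$. Strong convexity gives
$$\sum_t\|z_t(\theta)-z_t^*(\theta)\|^2\le2\bar{\mathcal R}.$$
Comparing $z^*$ with the faded constant trajectory $y$, and using (B.3), gives $\sum_t\|z_t^*-y\|^2\le Ch^2T'$.

The minimizer $z^*(\theta)$ is unique and continuous in $\theta$, so $V$ is continuously differentiable with $\partial_iV=o_i(z^*(\theta))$. The function $f_i=o_i(z(\theta))$ depends only on $\theta_i$ and earlier amplitudes. The linear parts of the $o_i$ have disjoint supports and squared norms at most $Ch^2\ell$. Hence
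$$\Big\|\frac{\nabla V}{h^2\ell}\Big\|^2\le CM,\qquad\Big\|\frac{f-\nabla V}{h^2\ell}\Big\|^2\le\frac{C\bar{\mathcal R}}{h^2\ell}.$$
Apply Lemma 11 to $V/(h^2\ell)$, with $q$ a small constant. The gap from Step 4 forces $\bar{\mathcal R}\ge ch^2T'$. Since regret is nonnegative, $\bar{\mathcal R}\ge ch^2T'-C$ holds for all $M$.

Finally, let $T'$ be the largest multiple of $J\ell$ not exceeding $\min\{T,c\Theta\ell^2/h^2\}$. For small $c$, these costs have squared path length at most $\Theta/2$. After time $T'$, move $p_t$ linearly to $0$ in a fixed number of steps, adding at most $1/2$ to the squared path length, and keep it there.

Against the cost $\frac12\|z\|^2$, the algorithm pays a nonnegative amount, while the offline controller can fade out to the origin at bounded cost. The extension to the horizon $T$ thus reduces the regret by at most $C$. Since $\ell\asymp\tau_\beta(h)$ and $h^2J\ell\le C$, we obtain (B.2). Taking the supremum over $h$ completes the proof. ∎
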